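# Multi-Standard Quadratic Optimization: a Short Proof of the Conic Reformulation

Claude

*Autonomous unpublished manuscript*

---

**Abstract**

Bomze and Schachinger showed that the maximum of a quadratic form over a product of standard simplices equals the value of a completely positive program and of its copositive dual. We derive both equalities at once from a coordinatewise comparison, which yields nearly optimal dual solutions in closed form. The proof uses no convex hull description, no duality theorem and no stability result. Independently, we shorten the analysis of their two replicator dynamics under the original assumptions: a non-negative matrix with positive diagonal and, for convergence, finitely many fixed points.

# 1 Introduction

In a multi-standard quadratic optimization problem (multi-StQP), several probability vectors are chosen so as to maximize a joint quadratic objective, which need not be concave. Bomze and Schachinger [5] studied this class, which includes relaxation labelling and box-constrained quadratic programming, and extended to it the conic reformulation known for a single simplex [4].

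To fix notation, let $\Delta_i\subset\mathbb R^{n_i}$, $i\in\{1,\dots,m\}$, be standard simplices, and put $M=\sum_i n_i$. We split $y\in\mathbb R^M$ into blocks $y^i\in\mathbb R^{n_i}$ and denote by $H$ the $m\times M$ matrix for which $(Hy)_i$ is the sum of the coordinates of $y^i$. With $\bar e=[1,\dots,1]^\top\in\mathbb R^m$, the feasible set is

$$\Lambda=\Delta_1\times\dots\times\Delta_m=\{z\in\mathbb R^M_+ : Hz=\bar e\},$$

and the multi-StQP given by a symmetric $M\times M$ matrix $Q$ reads

$$v=\max\{z^\top Qz : z\in\Lambda\}. \tag{1}$$

Our main subject is the exact conic reformulation of (1), Theorem 3.1 of [5], which is proved in Section 2 for every symmetric $Q$. The idea is as follows. After a shift, $Q$ has no negative entries, so its form is monotone on $\mathbb R^M_+$. Any $y\in\mathbb R^M_+$ lies below a point of $\Lambda$ multiplied by the largest block sum of $y$. So it only remains to bound the square of the largest of $m$ numbers by a quadratic form in these numbers.

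Section 3 is independent of this and treats the other principal results of [5], Theorems 2.4 and 2.6 on replicator dynamics. Earlier work, of which [9] is the closest, is discussed after the respective proofs.

# 2 Conic reformulation by an explicit dual solution

Let $\mathcal C$ be the cone of **completely positive** $M\times M$ matrices, i.e., of finite sums $\sum_r f^r(f^r)^\top$ with $f^r\in\mathbb R^M_+$. Let $\mathcal C^*$ be the cone of **copositive** matrices, i.e., of symmetric $Y$ with $y^\top Yy\ge0$ for all $y\in\mathbb R^M_+$. We write $Y\bullet Z=\operatorname{trace}(YZ)$, and $E$ for the $M\times M$ all-ones matrix.

**Theorem 2.1** *For every symmetric $Q$, the value $v$ of (1) satisfies*

$$v=\max\{Q\bullet Z : HZH^\top=\bar e\bar e^\top,\ Z\in\mathcal C\} \tag{2}$$

*and*

$$v=\inf\{\bar e^\top X\bar e : H^\top XH-Q\in\mathcal C^*,\ X=X^\top\in\mathbb R^{m\times m}\}. \tag{3}$$

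**Proof.** If $\bar z$ solves (1), then $\bar z\bar z^\top$ is feasible in (2) with value $v$. If $Z=\sum_r f^r(f^r)^\top$ is feasible in (2) and $X$ is feasible in (3), then

$$\bar e^\top X\bar e-Q\bullet Z=(H^\top XH-Q)\bullet Z=\sum_r (f^r)^\top(H^\top XH-Q)f^r\ge0 .$$

So both assertions, including attainment in (2), follow once we find feasible points of (3) whose values tend to $v$.

Choose $\gamma$ such that $Q+\gamma E$ has no negative entries. The maximum of its form over $\Lambda$ is $w=v+\gamma m^2\ge0$. For $\varepsilon>0$ define the symmetric matrix $X_\varepsilon$ by

$$s^\top X_\varepsilon s=w\Big[(1+\varepsilon)s_1^2+\big(1+\tfrac1\varepsilon\big)\sum_{i=1}^m(s_i-s_1)^2\Big]-\gamma(\bar e^\top s)^2,\qquad s\in\mathbb R^m. \tag{4}$$

Its value $\bar e^\top X_\varepsilon\bar e=v+\varepsilon w$ tends to $v$ as $\varepsilon\searrow0$.

To check feasibility, take $y\in\mathbb R^M_+$ and put $s=Hy$ and $\mu=\max_i s_i$. Write $y^i=s_ix^i$ with $x^i\in\Delta_i$ (arbitrary if $s_i=0$). Then $z=(x^1,\dots,x^m)\in\Lambda$ and $0\le y\le\mu z$ coordinatewise, whence

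$$y^\top(Q+\gamma E)y\ \le\ \mu^2z^\top(Q+\gamma E)z\ \le\ w\mu^2\ \le\ w\Big[(1+\varepsilon)s_1^2+\big(1+\tfrac1\varepsilon\big)(\mu-s_1)^2\Big]. \tag{5}$$

The last step is $2ab\le\varepsilon a^2+b^2/\varepsilon$ with $a=s_1$ and $b=\mu-s_1$. Now $(\mu-s_1)^2$ is one of the terms of the sum in (4), and $y^\top Ey=(\bar e^\top s)^2$. Thus (5) gives $y^\top Qy\le s^\top X_\varepsilon s=y^\top H^\top X_\varepsilon Hy$, as required. □

The proof in [5] starts from a description of the feasible set of (2). Here this description is a consequence, and it shows how the solutions of (1) and (2) correspond.

**Corollary 2.1** *The feasible set of (2) is $\mathcal K=\operatorname{conv}\{zz^\top:z\in\Lambda\}$. The solutions of (2) are exactly the convex combinations of matrices $zz^\top$ where $z$ solves (1).*

**Proof.** The set $\mathcal K$ is compact and convex, and all its elements are feasible. A feasible $Z\notin\mathcal K$ could be strictly separated from $\mathcal K$ by some symmetric matrix, and Theorem 2.1 would fail with that matrix as $Q$. Finally, a convex combination of numbers $z^\top Qz\le v$ with positive weights equals $v$ if and only if each of them does. □

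**Remark 2.1** The infimum in (3) need not be attained [14], so the parameter $\varepsilon$ cannot be dispensed with in general. Neither can the order $1/\varepsilon$ in (4). To see both facts, let $m=n_1=n_2=2$ and $y^\top Qy=(y_1-y_3)^2$, so that $v=1$. Test a feasible $X$ with the vectors $(1+t,0,0,1-t)$ and $(0,1-t,1+t,0)$, and average. With $d=[1,-1]^\top$ this gives

$$\bar e^\top X\bar e+t^2\,d^\top Xd\ge(1+t)^2\qquad\text{for all }t\in[0,1].$$

Small $t>0$ rules out $\bar e^\top X\bar e=1$. If $\bar e^\top X\bar e=1+\varepsilon$ with $0<\varepsilon\le1$, then $t=\varepsilon$ yields $d^\top Xd\ge1+1/\varepsilon$.

Let us compare the proof of Theorem 2.1 with earlier ones. The argument in [5] has two stages. A rank analysis of the factorizations of a feasible $Z$ gives the convex hull description, and hence (2). The conic duality theorem, applied with a Slater point, then gives (3). The same division occurs for Burer's more general representation, where exactness comes from decomposing feasible matrices [8] and the absence of a duality gap is a further theorem [7]. The proof above needs neither stage.

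The closest work is that of Cifuentes, Dey and Xu [9]. For mixed-binary quadratic programs with bounded feasible region or convex objective, they construct nearly optimal solutions of the dual of Burer's program in closed form. They also point out, in their Remark 1, that weak duality then reproves exactness. Our overall scheme is therefore theirs. A large multiple of the squared constraint violation, as in (4), is also a familiar device: it appears in Debreu's lemma [10], in the Lagrangian conic relaxations of [1, 12], and in [9]. Exact penalties are used in [14] to study attainment in (3).

The simplification lies in showing that the penalty is large enough. In [9] this rests on a separate stability theorem for perturbed constraints (Theorem 4 there), whose proof uses a characterization of the optimal solutions of quadratic programs. Arguments of Debreu's type use compactness instead, and give no explicit penalty. Here the step is the single line (5). The shift by $\gamma E$ which makes this possible is standard, and [5] uses it to define the dynamics. On the other hand, (5) exploits the product structure of $\Lambda$, and we do not claim the generality of [8, 9].

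Exactness, strong duality and dual attainability for a normal form of general quadratic programs are also the subject of the recent report [6]. Only its abstract was available to us, so the comparison above does not cover its proofs.

# 3 Replicator dynamics by a single inequality

Throughout this section, $Q$ has no negative entries and $\delta=\min_kQ_{kk}>0$. Let $I_i\subseteq\{1,\dots,M\}$ be the index set of block $i$, and put

$$q(z)=z^\top Qz,\qquad \lambda_i(z)=\sum_{k\in I_i}z_k(Qz)_k .$$

A point $z\in\Lambda$ is a KKT point of (1) if and only if, for all $i$,

$$(Qz)_k\le\lambda_i(z)\quad\text{for all }k\in I_i,\ \text{with equality if }z_k>0. \tag{6}$$

Given continuous functions $c_i:\Lambda\to\mathbb R_+$, to *update block $i$ at $z$* means to replace $z_k$ by $z_kr_k(z)$ for all $k\in I_i$, where

$$r_k(z)=\frac{(Qz)_k+c_i(z)}{\lambda_i(z)+c_i(z)} . \tag{7}$$

Since $(Qz)_k\ge\delta z_k$ and $\sum_{k\in I_i}z_kr_k(z)=1$, an update is a well-defined continuous map of $\Lambda$ into itself which preserves supports.

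The *simultaneous* dynamics obtains $z[t+1]$ by updating all blocks at $z[t]$. The *sequential* dynamics updates the blocks $1,\dots,m$ in turn, each at the point left by the preceding update. Dynamics (8) of [5] is the simultaneous one with all $c_i=0$. Dynamics (14) of [5] is the sequential one with

$$c_1(z)=\sum_{j>1}(x^1)^\top R_{1j}x^j,\qquad c_i(z)=\sum_{j<i}(x^i)^\top R_{ij}x^j\quad(i\ge2), \tag{8}$$

where $z=(x^1,\dots,x^m)$ and $R_{ij}$ are the blocks of $Q$.

In either dynamics each block is updated exactly once per time step. Hence the fixed points are the points of $\Lambda$ which satisfy the equalities in (6), whatever the functions $c_i$ are.

**Theorem 3.1** *Let $Q$ be symmetric and non-negative with positive diagonal, and let the $c_i$ be continuous and non-negative. Then, for both dynamics,*

*(a) $q(z[t+1])-q(z[t])\ge\delta\,\|z[t+1]-z[t]\|^2$, so the objective increases strictly unless $z[t]$ is a fixed point;*

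*(b) if there are only finitely many fixed points, every trajectory converges, and the limit is a KKT point of (1) whenever $z[0]\in\operatorname{relint}\Lambda$.*

**Proof.** Let $z'$ arise by updating any set of blocks at $z$. Thus $z'_k=z_k\rho_k$, where $\rho_k=r_k(z)$ in the updated blocks and $\rho_k=1$ elsewhere. We restrict all indices to the support of $z$, where $\rho_k>0$, and use

$$\log a\le a-1\le a\log a\qquad(a>0). \tag{9}$$

The left inequality gives $\rho_k\rho_l-1\ge\log\rho_k+\log\rho_l$. For $k=l$ it also gives the sharper bound $\rho_k^2-1\ge(\rho_k-1)^2+2\log\rho_k$. Therefore

$$q(z')-q(z)=\sum_{k,l}Q_{kl}z_kz_l(\rho_k\rho_l-1)\ \ge\ \delta\|z'-z\|^2+2\sum_kz_k(Qz)_k\log\rho_k . \tag{10}$$

Blocks which are not updated contribute nothing to the last sum. In an updated block $i$, (7) and (9) yield

$$(Qz)_k\log\rho_k=(\lambda_i+c_i)\rho_k\log\rho_k-c_i\log\rho_k\ \ge\ \lambda_i(\rho_k-1),$$

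with $\lambda_i$ and $c_i$ evaluated at $z$. As $\sum_{k\in I_i}z_k(\rho_k-1)=0$, the last sum in (10) is non-negative. This proves (a) for the simultaneous dynamics. For the sequential one, add the $m$ inequalities for the single updates, whose displacements lie in different blocks.

As to (b), since $q$ is bounded on $\Lambda$, (a) implies $z[t+1]-z[t]\to0$. By continuity, every accumulation point is then a fixed point. Surround the finitely many fixed points by open balls at positive distance from each other. By compactness, the trajectory eventually stays in their union. Since the steps tend to zero, it eventually stays in one ball, and so it converges to the centre $\bar z$.

The intermediate points of a sequential step consist of blocks of $z[t]$ and $z[t+1]$, so they tend to $\bar z$ too. If $z[0]\in\operatorname{relint}\Lambda$, then all $z_k[t]>0$, and $z_k[t+1]/z_k[t]\to r_k(\bar z)$ in both dynamics. Boundedness of $z_k[t]$ forces $r_k(\bar z)\le1$. Together with the fixed point property, this is (6). □

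**Remark 3.1** In [5], monotonicity of the simultaneous dynamics is quoted from Baum and Eagon [2]. The sequential case is reduced to it by time-dependent auxiliary matrices, and convergence follows from connectedness of the limit set, as in [13]. The logarithmic estimate used above goes back to [3], additive constants as in (7) occur in [11], and the last paragraph of the proof is the argument of Theorem 2.3 in [5]. What shortens the analysis is that (10) applies to any set of blocks and retains the diagonal terms, which control the step length.

**Remark 3.2** The auxiliary matrices in (18) and (19) of [5] correspond to $c_i(z)=\sum_{j\ne i}(x^i)^\top R_{ij}x^j$. For $1<i<m$ this differs in general from the choice (8) above, which is the one prescribed by (13) of [5]. Theorem 3.1 covers both versions.
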